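\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{propo}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{assum}{Assumption}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{An Uncertainty Threshold for Safety in Position with Fewer Sliding Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a double integrator with $n\geq 2$ degrees of freedom can be kept safe in position with fewer than the $n$ sliding variables used by Gomez and Cruz-Ancona. The input matrix is $I+\Delta$ with $\|\Delta\|\leq\gamma<1$, the safe set lies in a ball of radius $R$, and the speed is unconstrained. Consider sliding variables that are affine in the velocity and have a well-defined equivalent control. We prove that, for $\gamma>1/\sqrt2$, any safe design with fewer than $n$ of them needs a continuous term that grows quadratically with the speed, whatever the switching gain. Its coefficient must be at least $(\gamma-\sqrt{1-\gamma^2})/((1-\gamma^2)R)$, and this constant is exact for the ball. We then consider safety filters that never lower the worst-case acceleration of the barrier function, applied to nominal controls of linear growth. Safe filters of this kind exist for all smooth compact safe sets if and only if $\gamma\leq1/\sqrt2$, and an explicit law with one sliding variable attains the threshold. The minimum-norm robust filter fails on the ball for every $\gamma>0$.
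\end{abstract}

\begin{IEEEkeywords}
Sliding mode control, safety filters, input uncertainty, finite escape time, lower bounds
\end{IEEEkeywords}

\section{INTRODUCTION}

Sliding Mode Control (SMC) and Control Barrier Functions (CBF) \cite{ames} can be combined to keep an uncertain mechanical system inside a prescribed set of positions. Gomez and Cruz-Ancona \cite{gomez}, building on \cite{molnar}, do this for double integrators. They take a safe velocity field $v$ and drive $\dot x-v(x)$ to zero with a unit-vector law. When the nominal input matrix is the identity, their controller tolerates any relative error $\gamma<1$ in that matrix. It uses $n$ sliding variables and so dictates the whole velocity, although safety is the single inequality $h(x)\geq0$. Their notion of a safe sliding domain admits manifolds of any dimension, which raises the question of whether fewer variables would do.

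The usual candidate is the scalar $\dot h+\alpha h$. It underlies exponential and high-order CBFs \cite{nguyen,xiao}, their combinations with SMC \cite{chinelato,syntakas}, and the robust filter of Buch, Liao and Seiler \cite{buch}, which treats the same input uncertainty for every $\gamma<1$. Two issues remain in this line of work: (i) the guarantee in \cite{buch} takes the existence of solutions for all time as a hypothesis; and (ii) although it is known that a filter can destabilize the states it leaves free \cite{choi}, and stability margins have been obtained in a linear setting \cite{mousavi}, we know of no bound on the uncertainty that the best such design can tolerate.

We determine this bound for the system of \cite{gomez} with $G=I$,
\begin{equation}
\label{eq:sys}
\ddot x=(I+\Delta(t,\bx))u+\delta(t,\bx),\qquad \|\Delta\|\leq\gamma,
\end{equation}
where $\bx=(x,\dot x)\in\R^{2n}$ and $n\geq2$. The safe set $\mathcal C_1=\{x:h(x)\geq0\}$ is bounded, and the speed $W:=\|\dot x\|$ is unconstrained. For $\gamma\leq1/\sqrt2$, we give a law with one sliding variable that leaves a nominal control of linear growth unchanged wherever $\dot h+\alpha h>0$. For $\gamma>1/\sqrt2$, we show that all $n$ variables are needed among the regular designs defined below, unless a term quadratic in the speed is added, and we find the sharp bound on that term.

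Solutions under discontinuous feedback are those of Filippov \cite{filippov}. The class of designs is as follows.

\begin{defi}
\label{def:design}
A design with $m$ sliding variables, $1\leq m\leq n$, consists of a non-empty compact set $\mathcal D\subseteq\mathcal C_1$ and
\begin{equation*}
\sigma(\bx)=A(x)(\dot x-v(x)),\qquad u=u_0(\bx)+K(\bx)\nu ,
\end{equation*}
where $\nu\in\R^m$ is the switching signal. For $x$ near $\mathcal D$, the maps $A(x)\in\R^{m\times n}$ and $v(x)\in\R^n$ are $C^2$, and $u_0(\bx)\in\R^n$ and $K(\bx)\in\R^{n\times m}$ are locally Lipschitz. Let $\mathcal S:=\{\bx:x\in\mathcal D,\ \sigma(\bx)=0\}$.
\begin{enumerate}
\item The design is \emph{regular} if $A(I+\Delta)K$ is non-singular on $\mathcal S$ for every matrix with $\|\Delta\|\leq\gamma$. Then $\dot\sigma=0$ determines $\nu$, the equivalent control \cite{utkin}. The resulting solutions that start on $\mathcal S$ are the \emph{sliding motions}.
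\item A regular design is \emph{safe} if, for all admissible $\Delta$ and $\delta$, every maximal sliding motion is defined for all $t\geq0$ and satisfies $x(t)\in\mathcal D$.
\end{enumerate}
\end{defi}

Nothing is assumed about how $\nu$ is generated or how large it is. Unit-vector, relay and super-twisting laws all produce these motions while they keep $\sigma=0$. The design of \cite{gomez} has $m=n$, $A=K=I$ and $u_0=0$. It is regular for all $\gamma<1$, and it is safe whenever $\mathcal D$ is forward invariant for $\dot x=v(x)$. For a general feedback we use:

\begin{defi}
A feedback is safe from $\bx_0$ if, for all admissible $\Delta$ and $\delta$, every maximal solution from $\bx_0$ is defined for all $t\geq0$ and satisfies $x(t)\in\mathcal C_1$.
\end{defi}

To see where $1/\sqrt2$ comes from, consider a point that slides along the boundary of a disc. The force that holds it there is of order $W^2$, and the uncertainty can turn this force by the angle $\theta=\arcsin\gamma$. A forward component makes $\dot W$ of order $W^2$, so the speed escapes in finite time. To prevent this, the commanded force must lean backward by an angle $\beta\geq\theta$. It must also point inward when it is turned the other way, so $\beta+\theta<\pi/2$. These demands conflict once $\theta$ passes $\pi/4$.

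Section \ref{sec:main} contains the lower bounds and the matching constructions. Section \ref{sec:example} solves a planar example, and Section \ref{sec:conclusion} discusses what remains open. Norms are Euclidean or induced, and $\nabla h$ is a row vector. Two assumptions hold throughout.

\begin{assum}
The admissible perturbations are all $\Delta$ and $\delta$, measurable in $t$ and continuous in $\bx$, with $\|\Delta\|\leq\gamma$ and $\|\delta\|\leq d$. The constants $\gamma\in(0,1)$ and $d\geq0$ are known.
\end{assum}

\begin{assum}
The function $h$ is $C^2$, $\nabla h\neq0$ where $h=0$, and $\mathcal C_1\subseteq\mathcal B_R:=\{x:\|x\|\leq R\}$.
\end{assum}

\section{Robust safety with fewer sliding variables}
\label{sec:main}

The results rest on two equivalent descriptions of the accelerations that a given input can produce.

\begin{lem}
\label{lem:ball}
For $u,a\in\R^n$, there is a matrix with $\|\Delta\|\leq\gamma$ and $a=(I+\Delta)u$ if and only if $\|a-u\|\leq\gamma\|u\|$. This inequality is equivalent to
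\begin{equation}
\label{eq:dual}
\|(1-\gamma^2)u-a\|\leq\gamma\|a\|.
\end{equation}
\end{lem}

\textit{Proof.}
Necessity is clear. For sufficiency take $\Delta=(a-u)u^T/\|u\|^2$, or $\Delta=0$ if $u=0$. After squaring, both inequalities reduce to $\|a\|^2-2a^Tu+(1-\gamma^2)\|u\|^2\leq0$. \IEEEQEDclosed

For $\beta\in[0,\pi/2)$, let
\begin{equation*}
p_\beta:=\frac{\cos\beta}{1-\gamma^2},\qquad
q_\beta:=\frac{\gamma-\sin\beta}{1-\gamma^2}.
\end{equation*}
The value of $q_\beta$ at $\beta=\arccos\gamma$ is
\begin{equation*}
q_*:=\frac{\gamma-\sqrt{1-\gamma^2}}{1-\gamma^2},
\end{equation*}
which is positive exactly when $\gamma>1/\sqrt2$.

Subsection \ref{sec:designs} treats the designs of Definition \ref{def:design}. Subsection \ref{sec:filters} treats filters, which may leave the sliding surface on its safe side, and includes the reaching phase.

\subsection{Safe sliding manifolds}
\label{sec:designs}

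A design has \emph{growth} $c\geq0$ if $\|u_0\|\leq cW^2+c_0$ on $\mathcal S$ for some constant $c_0$. A term of at most linear growth, such as a PD control, has growth $c$ for every $c>0$.

Let $\Pi(x)$ be the orthogonal projector onto $\ker A(x)$. A design has \emph{tilt at most} $\beta$ if, on $\mathcal S$,
\begin{equation*}
\|\Pi e\|\leq\sin\beta\,\|e\|\qquad\forall e\in\ran K .
\end{equation*}
The common choice $K=A^T$ has tilt zero. Every regular design satisfies
\begin{equation}
\label{eq:regular}
\|e-\Pi e\|>\gamma\|e\|\qquad\forall e\in\ran K\setminus\{0\}.
\end{equation}
Otherwise Lemma \ref{lem:ball} would give an admissible matrix with $(I+\Delta)e=\Pi e\in\ker A$. Thus every regular design has tilt at most $\arccos\gamma$.

The next lemma says that the uncertainty can convert any turning of the sliding motion into forward acceleration. The equivalent control itself depends on $\Delta$, so we use Kakutani's theorem \cite{kakutani}: a set-valued map from a closed Euclidean ball to itself, with closed graph and non-empty convex values, has a fixed point.

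\begin{lem}
\label{lem:pump}
Consider a regular design with tilt at most $\beta$, where $q_\beta>0$. Let $\bx\in\mathcal S$ and let $\tau\in\ker A(x)$ be a unit vector. For any vector $a$, write $a_\parallel=\tau^Ta$ and $a_\perp=a-a_\parallel\tau$. There is a matrix with $\|\Delta\|\leq\gamma$ such that, with $\delta=0$, the acceleration $a$ of the sliding motion at $\bx$ satisfies
\begin{equation}
\label{eq:pump}
p_\beta a_\parallel-q_\beta\|a_\perp\|\geq-\|u_0(\bx)\|.
\end{equation}
\end{lem}

\textit{Proof.}
For $u\in u_0+\ran K$, let $\Gamma(u)$ be the set of vectors $a$ that satisfy \eqref{eq:pump} and $\|a-u\|\leq\gamma\|u\|$. The map $\Gamma$ has closed graph, and its values are convex because $q_\beta>0$. We first show that they are non-empty.

The function $f(u)=\cos\beta\,u_\parallel+\sin\beta\,\|u_\perp\|$ is $1$-Lipschitz. For $e\in\ran K$ we have $|e_\parallel|\leq\sin\beta\|e\|$ and $\|e_\perp\|\geq\cos\beta\|e\|$, so $f(e)\geq0$. Hence $f(u)\geq-\|u_0\|$ on $u_0+\ran K$.

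Identify a plane containing $\tau$ and $u$ with $\mathbb C$, so that $\tau=1$ and $\operatorname{Im}u\geq0$. Put $a=u/z$, where
\begin{equation*}
z:=e^{i\beta}(p_\beta+iq_\beta)=\frac{1+i\gamma e^{i\beta}}{1-\gamma^2}.
\end{equation*}
Then \eqref{eq:dual} holds with equality, so $\|a-u\|\leq\gamma\|u\|$. Moreover,
\begin{equation*}
p_\beta\operatorname{Re}a-q_\beta\operatorname{Im}a
=\operatorname{Re}(e^{-i\beta}u)=f(u)\geq-\|u_0\|.
\end{equation*}
If $\operatorname{Im}a\geq0$, this gives $a\in\Gamma(u)$. Suppose that $\operatorname{Im}a<0$. Since $\arg z\in(0,\pi/2)$ and $0\leq\arg u<\arg z$, both $u$ and $a$ have positive real part. The segment between them meets the positive real axis. The intersection point is within $\gamma\|u\|$ of $u$ and makes the left side of \eqref{eq:pump} positive, so it belongs to $\Gamma(u)$.

We now impose the sliding condition. Write $\dot\sigma=A\ddot x-g(\bx)$ and, for $r\in\R^n$, let
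\begin{equation*}
U(r):=u_0+K(AK)^{-1}(g-Au_0-Ar).
\end{equation*}
Then $A(U(r)+r)=g$ and $U(r)=U(0)-Pr$, with $P=K(AK)^{-1}A$. Since $APr=Ar$, we have $(I-\Pi)Pr=(I-\Pi)r$. By \eqref{eq:regular}, $\gamma\|Pr\|<\|r\|$ for $r\neq0$, so $\gamma\|P\|<1$. Therefore
\begin{equation*}
r\mapsto\Gamma(U(r))-U(r)
\end{equation*}
maps the closed ball of radius $\gamma\|U(0)\|/(1-\gamma\|P\|)$ about the origin to itself, and it has a fixed point $r$. With $u=U(r)$ and $a=u+r$, we get $a\in\Gamma(u)$ and $Aa=g$. Lemma \ref{lem:ball} provides $\Delta$ with $a=(I+\Delta)u$. The equivalent control is unique, so $a$ is the sliding acceleration for this $\Delta$. \IEEEQEDclosed

\begin{theo}
\label{theo:lower}
Consider a regular design with $m<n$, tilt at most $\beta$ and growth $c$, where $cR<q_\beta$. For every $\bx_0\in\mathcal S$ of sufficiently large speed there is an admissible piecewise constant $\Delta(t)$ such that, with $\delta=0$, the sliding motion leaves $\mathcal D$ or reaches infinite speed within time $O(1/\|\dot x_0\|)$. In particular, the design is not safe.
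\end{theo}

\textit{Proof.}
Write $p=p_\beta$ and $q=q_\beta$, both positive. Let $y=\dot x-v(x)$, $Y=\|y\|$ and $\tau=y/Y$. On $\mathcal S$ we have $y\in\ker A$, and $Y$ takes arbitrarily large values because $m<n$. Consider
\begin{equation*}
Z(\bx)=p\log Y+\frac qR\,x^T\tau .
\end{equation*}
The second term measures the turning forced by confinement, as in the classical bound of the length of a closed curve in a ball by its total curvature \cite{chakerian}. On $\mathcal S$,
\begin{equation}
\label{eq:Zbound}
|Z-p\log Y|\leq q .
\end{equation}
Since $\dot Y=\dot y_\parallel$, $\dot\tau=\dot y_\perp/Y$ and $\|x\|\leq R$,
\begin{equation*}
\dot Z\geq\frac{p\,\dot y_\parallel-q\|\dot y_\perp\|}{Y}+\frac qR\,(Y-\|v\|).
\end{equation*}
Here $\dot y=\ddot x-\dot v$. By compactness of $\mathcal D$, $v$ is bounded and $\|\dot v\|=O(Y)$ for $Y\geq1$. At each such state, the matrix of Lemma \ref{lem:pump} thus gives
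\begin{equation*}
\dot Z\geq(q/R-c)Y-C,
\end{equation*}
with $C$ independent of the state. Put $\varepsilon=(q/R-c)/2$ and fix $Y_*>\max\{1,C/\varepsilon\}$. At every point of $\mathcal S_*:=\mathcal S\cap\{Y\geq Y_*\}$, some admissible matrix gives $\dot Z>\varepsilon Y$.

By continuity, each point of $\mathcal S_*$ is the center of a closed ball of radius at most one on which the same matrix defines the sliding vector field and gives $\dot Z>\varepsilon Y$. From the open balls with half these radii, select a locally finite cover of the closed set $\mathcal S_*$.

Let $Y_0\geq e^{2q/p}Y_*$. Choose a half-ball containing the current state, hold its matrix until the state reaches the boundary of the full ball, and repeat. While $x\in\mathcal D$, the function $Z$ increases, so \eqref{eq:Zbound} keeps the state in $\mathcal S_*$ and the rule can be continued. Also,
\begin{equation*}
\dot Z\geq\varepsilon Y\geq\varepsilon e^{(Z-q)/p}.
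\end{equation*}
With $Z(\bx_0)\geq p\log Y_0-q$, no finite function satisfies this inequality on all of $[0,T]$, where $T=pe^{2q/p}/(\varepsilon Y_0)$.

Suppose that $x$ does not leave $\mathcal D$ by time $T$. Then infinitely many holding intervals end before $T$. If $Z$ stayed bounded, the motion would remain in a compact set and use finitely many balls. The holding times would then have a positive lower bound, which is impossible. Hence $Z\to\infty$, and so $W\to\infty$, by time $T$. \IEEEQEDclosed

The constant in Theorem \ref{theo:lower} cannot be improved, and a single sliding variable is enough to show this.

\begin{propo}
\label{prop:sharp}
Let $\mathcal C_1=\mathcal B_R$, $0\leq\beta<\arccos\gamma$, $c\geq0$ and $cR>q_\beta$. On some shell $\mathcal D=\{r\leq\|x\|\leq R\}$, $0<r<R$, there is a safe regular design with $m=1$, tilt at most $\beta$ and $\|u_0\|\leq cW^2$. Its sliding motions are bounded.
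\end{propo}

\textit{Proof.}
Choose $r$ and $\varepsilon>0$ so that $c-q_\beta/\|x\|\geq2\varepsilon$ on $\mathcal D$. Let $N=-x/\|x\|$, $\zeta=R-\|x\|$ and $\alpha>0$. Take $A=N^T$ and $v=-\alpha\zeta N$, so that $\sigma=\dot\zeta+\alpha\zeta$. With $y=\Pi\dot x$, $Y=\|y\|$ and $\tau=y/\max\{1,Y\}$, set
\begin{equation*}
\begin{split}
K&=\cos\beta\,N-\sin\beta\,\tau,\\
u_0&=-cY^2M,\qquad M=\sin\beta\,N+\cos\beta\,\tau .
\end{split}
\end{equation*}
The bounds on the tilt and on $u_0$ follow from $\|\tau\|\leq1$. The design is regular because $A(I+\Delta)K\geq\cos\beta-\gamma>0$. For the same reason, the relay $\nu=-k(\bx)\sign\sigma$ with a large enough gain enforces sliding. On $\mathcal S$ we have $\dot\zeta=-\alpha\zeta$, so $x$ stays in $\mathcal D$. It remains to bound $Y$.

Let $a=\ddot x-\delta$, $a_N=N^Ta$ and $a_\tau=\tau^Ta$, and let $Y\geq1$ be large. From $\ddot\zeta=N^T\ddot x-Y^2/\|x\|=\alpha^2\zeta$,
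\begin{equation*}
a_N=Y^2/\|x\|+O(1)>0 .
\end{equation*}
The input lies in the plane spanned by $N$ and $\tau$, and $M^Tu=-cY^2$. The projection $a'$ of $a$ onto this plane satisfies $\|a'-u\|\leq\gamma\|u\|$. Applying \eqref{eq:dual} to $a'$ and taking the component along $M$,
\begin{equation*}
\begin{split}
-(1-\gamma^2)cY^2&\geq M^Ta'-\gamma\|a'\|\\
&\geq(\sin\beta-\gamma)a_N+\cos\beta\,a_\tau-\gamma|a_\tau|.
\end{split}
\end{equation*}
Consequently, for large $Y$,
\begin{equation*}
\frac{\cos\beta\,a_\tau-\gamma|a_\tau|}{1-\gamma^2}\leq q_\beta a_N-cY^2\leq-\varepsilon Y^2 .
\end{equation*}
As $\gamma<\cos\beta\leq1$, this forces $a_\tau\leq-(1-\gamma^2)\varepsilon Y^2/2$. On $\mathcal S$, $y=\dot x-v$, so $\dot Y=a_\tau+O(Y)<0$ for large $Y$. \IEEEQEDclosed

Taking $\beta=\arccos\gamma$ or $\beta=0$ in Theorem \ref{theo:lower}, and letting $\beta\uparrow\arccos\gamma$ in Proposition \ref{prop:sharp}, we obtain:

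\begin{cor}
\label{cor:designs}
Every safe regular design with $m<n$ and growth $c$ satisfies
\begin{equation*}
c\geq\frac{\gamma-\sqrt{1-\gamma^2}}{(1-\gamma^2)R}.
\end{equation*}
For $\mathcal C_1=\mathcal B_R$, the infimum of such $c$ is exactly $\max\{0,q_*\}/R$. If $u_0$ grows at most linearly and $\gamma>1/\sqrt2$, a safe regular design must have $m=n$. If $u_0$ grows at most linearly and $K=A^T$, the same conclusion holds for every $\gamma>0$.
\end{cor}

We add two remarks. First, the sliding motions do not change when $u_0$ is replaced by its component orthogonal to $\ran K$. The lower bound therefore applies to that component, and feedforward compensation along the switching directions does not help.

Second, it matters that $\sigma$ is affine in the velocity. The zero level of the function $\alpha_ch-\|\dot x-v\|^2/2$ used in \cite{gomez,molnar} has codimension one, but it bounds the speed. Theorem \ref{theo:lower} does not concern manifolds of that kind, which constrain the velocity in every direction.

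\subsection{Safety filters}
\label{sec:filters}

Let now $u_0(t,\bx)$ be a given continuous nominal control with
\begin{equation}
\label{eq:linear}
\|u_0(t,\bx)\|\leq c_1(1+W)
\end{equation}
for $x$ in a neighborhood of $\mathcal C_1$. The worst-case contribution of an input $u$ to $\ddot h$ is
\begin{equation*}
F_x(u):=\nabla h(x)u-\gamma\|\nabla h(x)\|\|u\|.
\end{equation*}
We call a feedback $u$ a \emph{monotone filter} of $u_0$ if $F_x(u)\geq F_x(u_0)$ wherever $u$ is defined.

Robust second-order CBF conditions have the form
\begin{equation}
\label{eq:cbf}
F_x(u)\geq\varphi(t,\bx),
\end{equation}
where $\varphi$ collects the class $\mathcal K$ terms, the Hessian term and any margin. Every rule that keeps $u_0$ when it satisfies \eqref{eq:cbf}, and otherwise selects some solution of \eqref{eq:cbf}, is monotone. The \emph{minimum-norm filter} \cite{buch} selects the solution nearest to $u_0$.

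Our filter switches on the scalar
\begin{equation*}
\psi(\bx)=\dot h+\alpha h,\qquad \dot h=\nabla h(x)\dot x,\quad\alpha>0 .
\end{equation*}
Where $h>0$ and $\psi\leq0$, we have $\dot h<0$. There we can define $N=\nabla h^T/\|\nabla h\|$ and the bisector of the inward and braking directions,
\begin{equation*}
b=\frac{N-\dot x/W}{\|N-\dot x/W\|}.
\end{equation*}
Since $N^T\dot x<0$,
\begin{equation}
\label{eq:chi}
\chi:=N^Tb=-\frac{\dot x^Tb}{W}=\sqrt{\frac{1-N^T\dot x/W}{2}}>\frac1{\sqrt2}.
\end{equation}
For $\gamma\leq1/\sqrt2$ and any $\kappa>0$, consider on $\{h>0\}$ the control
\begin{equation}
\label{eq:bisector}
u=\begin{cases}
u_0,&\psi>0,\\[2pt]
u_0+\dfrac{\kappa+\rho}{(\chi-\gamma)\|\nabla h\|}\,b,&\psi\leq0,
\end{cases}
\end{equation}
where
\begin{equation*}
\rho=\frac{\dot h^2}{h}+\alpha|\dot h|+|\dot x^T\nabla^2h\,\dot x|+\|\nabla h\|(2\|u_0\|+d).
\end{equation*}
Avoidance terms that dissipate energy were used in \cite{smaili}. The role of the bisector is to keep the correction both repulsive and dissipative for every admissible $\Delta$.

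\begin{theo}
\label{theo:bisector}
Let $\gamma\leq1/\sqrt2$ and let \eqref{eq:linear} hold. Control \eqref{eq:bisector} is a monotone filter and is safe from every $\bx_0$ with $h(x_0)>0$. Moreover, $\psi\geq0$ for all $t\geq\max\{0,-\psi(\bx_0)\}/\kappa$, and
\begin{equation}
\label{eq:passive}
\dot x^T(I+\Delta)(u-u_0)\leq0 .
\end{equation}
\end{theo}

\textit{Proof.}
The correction $u-u_0$ is zero or a positive multiple of $b$, also in the Filippov inclusion on $\psi=0$. The function $F_x$ is superadditive and $F_x(b)=(\chi-\gamma)\|\nabla h\|>0$, so the filter is monotone. By \eqref{eq:chi}, $\dot x^T(I+\Delta)b\leq-(\chi-\gamma)W$, which gives \eqref{eq:passive}.

Consider a maximal solution in $\{h>0\}$. At almost every time with $\psi<0$, the choice of $\rho$ yields
\begin{equation*}
\ddot h\geq\kappa+\dot h^2/h+\alpha|\dot h| .
\end{equation*}
At these times $\dot\psi\geq\kappa$ and $\frac{d}{dt}(\dot h/h)\geq0$. The first inequality gives the reaching time and the forward invariance of $\{\psi\geq0\}$, on which $\dot h/h\geq-\alpha$. Together with the second, it gives
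\begin{equation*}
\dot h/h\geq-\alpha_0,\qquad
\alpha_0:=\max\{\alpha,-\dot h(\bx_0)/h(x_0)\},
\end{equation*}
along the whole solution. Hence $h(x(t))\geq h(x_0)e^{-\alpha_0t}$. By \eqref{eq:linear} and \eqref{eq:passive},
\begin{equation*}
\tfrac12\tfrac{d}{dt}W^2\leq W\bigl(2c_1(1+W)+d\bigr).
\end{equation*}
On bounded time intervals the solution therefore stays in a compact subset of $\{h>0\}\times\R^n$, so it exists for all $t\geq0$. \IEEEQEDclosed

Unlike the gain in \cite{gomez}, the gain in \eqref{eq:bisector} is not tuned to the initial condition. For $\gamma<1/\sqrt2$ it is bounded along every solution of bounded speed. Indeed, when the filter acts, $\dot h^2/h\leq\alpha_0^2h$ and $\|\nabla h\|\geq\alpha h/W$, while $\|\nabla h\|$ is also bounded below near $h=0$. For $\gamma=1/\sqrt2$ the gain may grow without bound as $h\to0$.

For the converse we take the ball, and we do not require the trajectory to slide on any surface. For $x\neq0$, let
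\begin{equation*}
\mathcal K_\beta(x):=\{e:-x^Te\geq\cos\beta\,\|x\|\|e\|\}
\end{equation*}
be the cone of inputs within the angle $\beta$ of the inward direction.

\begin{theo}
\label{theo:cone}
Let $\mathcal C_1=\mathcal B_R$, $c,c_0\geq0$ and $cR<q_\beta$. Suppose that a measurable feedback satisfies
\begin{equation}
\label{eq:cone}
\dist(u(t,\bx),\mathcal K_\beta(x))\leq cW^2+c_0
\end{equation}
at all points of its domain with $x\neq0$. There is a constant $C=C(\gamma,\beta,c,R)$ such that the feedback is not safe from any $\bx_0$ with
\begin{equation*}
x_0^T\dot x_0\geq0,\qquad\|x_0\|\|\dot x_0\|>C\sqrt{c_0}.
\end{equation*}
The failure occurs with $\delta=0$ and a matrix $\Delta$ that is constant if $n$ is even, and piecewise constant in time if $n$ is odd.
\end{theo}

\textit{Proof.}
The inputs allowed by \eqref{eq:cone} form a closed convex set that varies continuously with the state, so \eqref{eq:cone} also holds along Filippov solutions while $x\neq0$. Choose $\beta'\in(\beta,\pi/2)$ and $\ell>1$ with $\varepsilon:=q_{\beta'}-\ell cR>0$. Write $p=p_{\beta'}$, $q=q_{\beta'}$ and $s=\sqrt{p^2+q^2}$.

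Given a state with $x\neq0$, define a skew-symmetric matrix $J$ \emph{adapted} to it as follows. On a plane containing $x$ and $\dot x$, it is a rotation by a right angle with $\dot x^TJx\geq0$. On the orthogonal complement, it is any skew-symmetric orthogonal map if $n$ is even, and zero if $n$ is odd. Set
\begin{equation*}
\begin{split}
L&=\cos\beta'\,J-\sin\beta'\,I,\\
I+\Delta_J&=(1-\gamma^2)(I+\gamma L)^{-1}.
\end{split}
\end{equation*}
We have $L^TL=\cos^2\!\beta'\,J^TJ+\sin^2\!\beta'\,I$. Thus $\|L\|\leq1$, and $L^TLx=x$ for $x\in\ran J$. If $a=(I+\Delta_J)u$, then $(1-\gamma^2)u-a=\gamma La$. Lemma \ref{lem:ball} shows that $\|\Delta_J\|\leq\gamma$.

While $\Delta_J$ is applied, the function
\begin{equation*}
Q=\dot x^T(pJ+qI)x
\end{equation*}
satisfies $|Q|\leq s\|x\|W$ and
\begin{equation*}
\dot Q=qW^2+\xi^Tu,\qquad \xi:=(I+\Delta_J)^T(pJ+qI)x .
\end{equation*}
For $x\in\ran J$,
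\begin{equation*}
(I+\gamma L^T)Lx=(L+\gamma I)x=(1-\gamma^2)(pJ+qI)x ,
\end{equation*}
so $\xi=Lx$. This vector has norm $\|x\|$ and makes the angle $\pi/2-\beta'$ with $-x$. By continuity and homogeneity, there is $\vartheta>0$ such that, whenever $x$ is within the angle $\vartheta$ of $\ran J$, we have $\|\xi\|\leq\ell\|x\|$ and the angle between $\xi$ and $-x$ is at most $\pi/2-\beta$. One $\vartheta$ serves all adapted matrices, since they are orthogonally similar.

For such $x\in\mathcal B_R$, we have $\xi^Te\geq0$ for all $e\in\mathcal K_\beta(x)$. Then \eqref{eq:cone} gives
\begin{equation}
\label{eq:riccati}
\dot Q\geq\varepsilon W^2-\ell Rc_0\geq\frac{\varepsilon}{s^2R^2}\,(Q^2-Q_*^2),
\end{equation}
where $Q_*=sR\sqrt{\ell Rc_0/\varepsilon}$. Start with $J$ adapted to $\bx_0$. Since $x_0^T\dot x_0\geq0$,
\begin{equation*}
Q_0\geq\min\{p,q\}\|x_0\|\|\dot x_0\|>Q_*
\end{equation*}
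if $C=sR\sqrt{\ell R/\varepsilon}/\min\{p,q\}$. Suppose that the feedback is safe from $\bx_0$. We distinguish two cases.

1. For even $n$: Here $\ran J=\R^n$, and we keep $J$ fixed. By \eqref{eq:riccati}, $Q$ increases, so $x$ never vanishes and \eqref{eq:riccati} holds for almost all $t\geq0$. But this inequality makes $Q$ infinite in finite time, a contradiction.

2. For odd $n$: Each time the angle between $x$ and $\ran J$ reaches $\vartheta$, replace $J$ by a matrix adapted to the current state and continue the solution. An adapted matrix maximizes $\dot x^TJx$ over all skew-symmetric matrices of norm at most one. Hence $Q$ does not decrease at a replacement, and it obeys \eqref{eq:riccati} between replacements. Since it cannot stay finite for all time, the replacement times must accumulate at some finite time. Between two of them, $x/\|x\|$ turns by at least $\vartheta$, at an angular speed of at most
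\begin{equation*}
W/\|x\|\leq sW^2/Q_0 .
\end{equation*}
So $W$ is unbounded on a bounded interval, again a contradiction. \IEEEQEDclosed

The last two theorems identify the threshold exactly.

\begin{cor}
\label{cor:filters}
Let $u_0$ satisfy \eqref{eq:linear}.
\begin{enumerate}
\item If $\gamma\leq1/\sqrt2$, every $\mathcal C_1$ admits a monotone filter that is safe from all states with $h(x_0)>0$.
\item If $\gamma>1/\sqrt2$ and $h=R^2-\|x\|^2$, no monotone filter is safe from all states with $h(x_0)>0$ and $\dot h(\bx_0)=0$.
\item For the same $h$, every $\gamma>0$ and every $\varphi$, the minimum-norm filter is not safe from all those states.
\end{enumerate}
\end{cor}

\textit{Proof.}
Item 1 is Theorem \ref{theo:bisector}. For item 2, note that $N=-x/\|x\|$ and $\{u:F_x(u)\geq0\}=\mathcal K_{\arccos\gamma}(x)$. For a monotone filter and $\lambda\geq0$,
\begin{equation*}
F_x(u+\lambda N)\geq\|\nabla h\|\bigl((1-\gamma)\lambda-(1+\gamma)\|u_0\|\bigr).
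\end{equation*}
The distance from $u$ to that cone is thus at most $\frac{1+\gamma}{1-\gamma}\|u_0\|$. By \eqref{eq:linear}, for every $c>0$ there is $c_0$ such that \eqref{eq:cone} holds. Since $q_*>0$, Theorem \ref{theo:cone} applies to every $x_0\neq0$ with a large enough tangential velocity.

For item 3, the solution set of \eqref{eq:cbf} is non-empty, closed and convex when $x\neq0$. Its point nearest to the origin is a non-negative multiple of $N$. Projection onto a closed convex set is $1$-Lipschitz, so $\dist(u,\mathcal K_0(x))\leq\|u_0\|$. Theorem \ref{theo:cone} applies because $q_0>0$. \IEEEQEDclosed

Item 3 is not caused by the singular point of $h$ at the center, since the constructed solution satisfies $\|x\|\geq Q_0/(sW)$. If the filter is locally bounded on $x\neq0$ and preserves $h\geq0$, the speed becomes unbounded in finite time. The forward completeness assumed in \cite{buch} therefore fails for this closed loop.

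Saturation turns the escape into a collision. Replacing $u$ by $u\min\{1,\bar u/\|u\|\}$ preserves \eqref{eq:cone} and rules out finite escape, so for a feedback defined on all of $x\neq0$ the solution leaves $\mathcal B_R$. When $u_0=0$ in items 2 and 3, one can take $c_0=0$. The collision then occurs from arbitrarily small initial speeds, however large $\bar u$ is.

\section{Numerical example}
\label{sec:example}

Let $n=2$, $R=1$, $\delta=0$ and $u_0=-\dot x$. Consider a sliding motion along the unit circle, with inward normal $N$ and direction $\tau$. Let $I+\Delta$ be $\cos\omega$ times the rotation by $\omega$ from $N$ toward $\tau$, where $|\omega|<\pi/2$. This matrix is constant and $\|\Delta\|=|\sin\omega|$. With $K=\cos\beta\,N-\sin\beta\,\tau$ and $\ddot x=W^2N+\dot W\tau$, eliminating $\nu$ from \eqref{eq:sys} gives
\begin{equation}
\label{eq:example}
\cos(\omega-\beta)\,\dot W=\sin(\omega-\beta)\,W^2-\cos\omega\cos\beta\,W .
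\end{equation}
All values below are computed in closed form.

\paragraph{Gradient direction} For $\beta=0$ and $\omega>0$, \eqref{eq:example} reads $\dot W=W^2\tan\omega-W$. Every motion with $W_0>\cot\omega$ escapes at time
\begin{equation*}
T=\log\frac{W_0}{W_0-\cot\omega}.
\end{equation*}
The equivalent control $\nu=W^2+\dot W\tan\omega$ is positive, so the motion needs only inward corrections. Take $\gamma=0.5$, the level used in the simulations of \cite{gomez}, and $\omega=\pi/6$. The critical speed is $\sqrt3$, and $W_0=2$ gives $T\approx2.01$.

\paragraph{Tilted direction} For $\beta=\pi/4$, the limiting direction of \eqref{eq:bisector} at the boundary, \eqref{eq:example} gives $\dot W<0$ for all $|\omega|<\pi/4$. This includes the previous case. For $\gamma=0.8$, regularity requires $\sin\beta<0.6$, whereas $\sin\omega=0.8$ is admissible, so every regular tilt allows escape. By Corollary \ref{cor:designs}, the infimum of the quadratic coefficient over all safe regular designs with one sliding variable is then $q_*=5/9$. The design of \cite{gomez}, with two sliding variables, needs no such term.

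\section{Conclusion}
\label{sec:conclusion}

For system \eqref{eq:sys} on a smooth compact safe set, the $n$ sliding variables of \cite{gomez} can be replaced by a single one-sided variable when $\gamma\leq1/\sqrt2$. Above this value, a regular design that is affine in the velocity cannot drop even one variable without a quadratic term, and every monotone filter of a linearly growing control fails on the ball. The lower bounds do not exclude controllers that impose a speed limit or that learn a smaller uncertainty set. We have shown the constant $q_*/R$ to be exact only for the designs of Definition \ref{def:design} in a ball. Its optimal value for other shapes, and the threshold for a state-dependent nominal matrix $G$, remain open.

\end{document}
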